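# Mixed Bidders Beyond Slots: Deterministic Truthful Auctions with Welfare Ratio poly(log\* n) in Every Convex Downward-Closed Market

Claude

*Autonomous unpublished manuscript*

## Abstract

Some advertisers maximize quasi-linear utility, others maximize value under a return-on-investment (ROI) constraint, and the platform cannot tell them apart. Lv et al. (2023) gave a truthful 2-approximation of liquid social welfare for such mixed bidders in one position auction. We study every market whose feasible click vectors form a public, compact, convex and downward-closed set. This includes the standard auto-bidding market, with many queries and arbitrary public click-through rates. Each of the $n$ bidders has a private value, a private class anywhere between the two extremes, and no budget. We prove that every such market has a deterministic truthful mechanism with approximation ratio $O((\log^* n)^5)$. This is an existence result and does not give an efficient algorithm. A simple mechanism defined by a concave program has ratio $O(\log n)$. Some assumption on the market is necessary: with three bidders and three discrete outcomes, the best ratio of a deterministic truthful mechanism with non-negative prices can be arbitrarily large.

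## 1 Introduction

Two models of an advertiser dominate the theory of ad auctions. A *utility maximizer* (UM) wants the largest difference between value and payment, and the VCG mechanism is designed for her. A *value maximizer* (VM) wants as many clicks as she can get at an acceptable price per click, and GSP is designed for her (Wilkens et al. 2016). Suppose the platform knows which bidders are UMs and which are VMs. It can then maximize welfare for finely rounded values, charge UMs by Myerson's formula, and charge VMs their threshold prices. The loss is arbitrarily small in every single-parameter market.

Lv et al. (2023) pointed out that the class of a bidder is itself private, and that this changes the problem. Facing the same menu, a UM looks at marginal prices while a VM looks at average prices, so the two buy different amounts. For one page of slots, Lv et al. reconciled the two behaviors in a mechanism called MPR, which has approximation ratio 2. They left general ROI constraints for future work.

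MPR relies on each bidder receiving one slot from a commonly ordered list. An advertising campaign does not look like this. It spans many queries, its click-through rates differ from those of its competitors, and its ROI constraint applies to the total. This leads to our question: *how much welfare must a platform give up, in a general market, because it does not know what its bidders maximize?*

We show that the loss grows at most extremely slowly with the number of bidders. Call a market a *packing market* if its public set of feasible click vectors is compact, convex and downward-closed. Bidders may be UMs, VMs, or UMs with any private ROI target. They have no budgets.

- **Main result (Theorems 2 and 3).** Every packing market has a deterministic, dominant-strategy truthful mechanism with ratio $O((\log^* n)^5)$ on liquid social welfare. Here $\log^*$ is the iterated logarithm. The bound holds at every profile, and it does not depend on the number of queries or constraints or on the range of the values.
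- **A simple mechanism (Theorem 1).** In every packing market, an explicit mechanism based on a concave program has ratio $e^2(1+\ln n)$.
- **An impossibility (Theorem 4).** For each $\epsilon\in(0,1)$ there is a non-packing market with three bidders and three outcomes in which no deterministic truthful mechanism with non-negative prices has ratio below $1/\epsilon$.

Determinism matters because ROI constraints are usually imposed on averages, and then a lottery over truthful mechanisms need not be truthful. Suppose one click is offered at price 0 or 1 with equal probability. A VM with value $1/2$ should report 1, which wins the click for sure at average price $1/2$. Our mechanisms give each bidder one price per click and one expected number of clicks. They are truthful whether the constraint is read per realization or on average.

Both mechanisms reserve a feasible allocation from the values alone, and let each bidder buy from a menu within her reservation. The difficulty is that a UM in tight competition passes up her reservation for a small, cheap offer. We design the reservation so that offers fall into only $O(\log^* n)$ groups. A bidder then buys enough once the right group is switched on and certain others are switched off. The right setting depends on her own value, which her menu may not use. Choosing it from the other bidders' values is a hat-guessing problem, and we solve it for all profiles at once by discrepancy rounding.

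To our knowledge, these are the first truthful mechanisms for mixed bidders with a sub-polynomial ratio in all packing markets. The main mechanism has large constants and is not computationally efficient, and we do not settle whether a constant ratio is possible. Unlike MPR, our mechanisms do not reduce to VCG or GSP when all bidders have the same class.

## 2 The Model

There are $n\ge2$ bidders. A *market* is a public compact set $X\subseteq\mathbb R^n_{\ge0}$, where $x_i$ is the expected number of clicks of bidder $i$. We assume $\mu_i=\max_{x\in X}x_i>0$ for all $i$.

**Definition 1 (Packing Market).** A market $X$ is a packing market if it is convex, and $0\le x'\le x\in X$ implies $x'\in X$.

For example, take any number of queries, each with its own slots and with arbitrary bidder-specific click-through rates, and allow fractional assignments. Further packing constraints may be added. Another example is the set of lotteries over any finite family of pages in which an ad can be removed without affecting the other ads.

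An *offer* $(x,p)$ consists of $x$ clicks at a price $p\ge0$ per click, with $p=0$ if $x=0$.

**Definition 2 (Mixed Bidder).** Bidder $i$ has a private type $(v_i,\lambda_i)$, with value $v_i>0$ and class $\lambda_i\in[0,1]$. An offer $(x,p)$ is *affordable* if $p\le v_i$. Her utility is $(v_i-\lambda_ip)x$ for an affordable offer and $-\infty$ otherwise. If $\lambda_i=0$, she prefers the lower price among offers with equally many clicks.

The classes $\lambda_i=1$ and $\lambda_i=0$ are the UM and the VM of Lv et al. A quasi-linear bidder who earns $u$ per click and has ROI target $\gamma\ge1$ has the preferences of the type $(u/\gamma,1/\gamma)$. In every case, $v_i$ is the most she will pay per click.

A mechanism maps reported types to a point $x\in X$ and prices $p_i\ge0$.

**Definition 3 (Truthfulness).** A mechanism is incentive compatible (IC) if no bidder ever strictly prefers the offer that she gets by misreporting her type. It is individually rational (IR) if a truthful bidder always gets an affordable offer. It is truthful if it is both.

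**Definition 4 (Liquid Social Welfare, LSW).** The LSW of $x$ is $\sum_iv_ix_i$. For $v\ge0$ let $\mathrm{OPT}(v)=\max_{x\in X}v\cdot x$. A mechanism has ratio $\alpha$ if its LSW is at least $\mathrm{OPT}(v)/\alpha$ at every type profile.

## 3 Warming Up: A Logarithmic Ratio

A *reservation* is a map $r$ from value profiles to $X$ such that each $r_i$ is non-decreasing in $v_i$. We write $r_i(0,v_{-i})$ for the limit as $v_i\to0$. Given $v_{-i}$, an offer $(x,p)$ is *covered* if $x\le r_i(p,v_{-i})$.

**Lemma 1.** *In a packing market, give each bidder $i$ a menu of covered offers that contains $(0,0)$ and depends only on $v_{-i}$. Suppose every type has a most preferred offer in it. Assigning each bidder such an offer, with ties broken by a fixed rule, is feasible and truthful.*

*Proof.* A bidder cannot change her menu, so the mechanism is IC. The offer $(0,0)$ gives IR. Her offer $(x_i,p_i)$ has $p_i\le v_i$, so $x_i\le r_i(p_i,v_{-i})\le r_i(v)$. Thus $x\in X$. ∎

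Call $(v-p)x$ the *surplus* of the offer $(x,p)$ for a bidder with value $v$. Our welfare bounds use only the following property of the bidders.

**Lemma 2.** *Suppose a bidder with value $v$ chooses $(x,p)$ while $(x',p')$ is on her menu and affordable. If $x<x'$, then $(v-p)x\ge(v-p')x'$. In all cases, $x\ge(1-p'/v)x'$.*

*Proof.* Her utility is $\lambda(v-p)x+(1-\lambda)vx$. An offer with more clicks and more surplus is therefore strictly better, which proves the first statement. If $x<x'$, it gives $vx\ge(v-p')x'$. If $x\ge x'$, the second statement is immediate. ∎

**Mechanism 1.** Let $k=\ln n$ and $\rho=k/(k+1)$.

- **Reservation:** $r(v)$ is the unique maximizer of $\sum_i(v_ix_i)^\rho$ over $X$.
- **Allocation and payment:** bidder $i$ gets her preferred offer among $(0,0)$ and the offers $(r_i(t,v_{-i}),t)$ for $t\ge0$.

**Theorem 1.** *In every packing market, Mechanism 1 is truthful and has ratio $e^2(1+\ln n)$.*

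*Proof.* Fix $i$ and $v_{-i}$, and put $\varphi(t)=r_i(t,v_{-i})$. Let $G(y)$ be the maximum of $\sum_{j\ne i}(v_jx_j)^\rho$ over $x\in X$ with $x_i=y$. This function is concave and non-increasing on $[0,\mu_i]$. For $t>0$, $\varphi(t)$ maximizes $(ty)^\rho+G(y)$, so it is positive and non-decreasing in $t$. If $0<s<t$ and $\varphi(s)<\varphi(t)$, then optimality and concavity give
$$\rho s^\rho\varphi(s)^{\rho-1}\le-G'_+(\varphi(s))\le-G'_-(\varphi(t))\le\rho t^\rho\varphi(t)^{\rho-1}.$$
Hence $\varphi(s)\ge(s/t)^k\varphi(t)$ for all $0<s<t$. In particular, $\varphi$ is continuous, preferred offers exist, and Lemma 1 applies.

Apply Lemma 2 to the offer priced at $kv_i/(k+1)$. It gives
$$x_i\ge\frac1{k+1}\Big(\frac k{k+1}\Big)^kr_i(v)\ge\frac{r_i(v)}{e(k+1)}.$$
Finally, every $a\in\mathbb R^n_{\ge0}$ satisfies $\sum_ia_i\le(\sum_ia_i^\rho)^{1/\rho}\le n^{1/k}\sum_ia_i$. Since $n^{1/k}=e$, we get $v\cdot r(v)\ge\mathrm{OPT}(v)/e$. ∎

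This proof bounds welfare by the surplus available to the bidders. That approach cannot beat $\log n$: even for one item, no truthful mechanism guarantees UMs more than an $O(1/\log n)$ fraction of the optimal welfare as surplus (Hartline and Roughgarden 2008). To do better, we must get UMs to buy offers that leave them almost no surplus.

**Example 1.** Let $k>1$, and suppose a bidder's reservation is $\varphi(t)=\max\{1/k,t^k\}$ for $t\le1$. A UM with value 1 gets surplus $1/k$ from the free offer, while $(1-t)t^k<1/k$ for all $t\in[0,1]$. So she buys only a $1/k$ fraction of her reservation. If the menu kept only the offers $(t^k,t)$, she would buy at least a $1/e$ fraction. But a bidder with a low value would then get almost none of hers.

## 4 General Packing Markets

### 4.1 Mechanism with Thinned Menus

Example 1 suggests deleting different offers for different bidders. We now define a Mechanism with Thinned Menus (MTM) that does this.

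**Parameters.** Let $\log^*n$ be the number of times $\log_2$ must be applied to $n$ to reach a number at most 1. Put
$$L=\max\{2,\log^*n\},\qquad\eta=\frac1{8L},$$
$$D_0=0,\qquad D_1=8\lceil\log_2L\rceil+24,\qquad D_{j+1}=2^{D_j/4}\quad(j\ge1),$$
and let $\delta_j=2^{-D_{j-1}}$ for $1\le j\le L+1$. Thus $\delta_1=1$. For $j\ge1$ we have $D_{j+1}/8\ge2^{D_j/8}$, so the integers $D_j$ increase and $D_L\ge8n$. We will use
$$D_2\ge64L^2,\qquad\delta_j=D_j^{-4}\ \ (j\ge2),\qquad n\delta_{L+1}\le2^{-12}/L.\tag{1}$$
The last bound holds because $\delta_{L+1}\le2^{-4n}\,2^{-D_1/2}$.

**Steps and depths.** For integers $\ell$ and $d\ge0$, let
$$g_\ell=(1+\eta)^\ell,\qquad t_{\ell,d}=g_\ell\Big(1+\frac\eta{d+2}\Big).$$
A value $v$ has *step* $\ell$ if $g_\ell\le v<g_{\ell+1}$, and we then write $\bar v=g_\ell$. Its *depth* is the least $d$ with $v\ge t_{\ell,d}$, or $\infty$ if $v=g_\ell$. Since $\eta/(1+\eta)\ge1/(9L)$, a value $v$ with step $\ell$ satisfies
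$$v-t_{\ell-1,0}\ge\frac v{18L}.\tag{2}$$
If its depth $d$ is finite, it also satisfies
$$v-t_{\ell,d+1}\ \ge\ t_{\ell,d}-t_{\ell,d+1}=\frac{\eta g_\ell}{(d+2)(d+3)}\ \ge\ \frac v{9L(d+3)^2}.\tag{3}$$

**The reservation.** For each $w\ge0$, fix a maximizer $x^*(w)$ of $w\cdot x$ over $X$ such that $x_i^*(w)=0$ whenever $w_i=0$. The usual exchange argument shows that $x^*_i$ is non-decreasing in $w_i$.

We define $L$ allocation rules. For $1\le j\le L$, let $h_j(d)=2^{-d}$ if $d\le D_j$, and $h_j(d)=0$ otherwise. In *rule $j$*, each bidder independently draws a weight. If her step is $\ell$ and her depth is $d$, it is
$$w_i=\begin{cases}g_{\ell+1}&\text{with probability }\delta_jh_j(d),\\ g_\ell&\text{with probability }\delta_j(1-h_j(d)),\\ 0&\text{with probability }1-\delta_j.\end{cases}$$
So later rules read the values more precisely but admit fewer bidders. Let $x^j(v)=\mathbb E[x^*(w)]$, and let
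$$r(v)=\frac1L\sum_{j=1}^Lx^j(v).$$
The weights serve only to define this expectation. By convexity, $r(v)\in X$.

Now fix a bidder $i$ and the values $v_{-i}$, and omit them from the notation. Let $y^j_\ell=\delta_j\,\mathbb E[x_i^*(g_\ell,w_{-i})]$, where $w_{-i}$ is drawn as in rule $j$. This is non-decreasing in $\ell$. If $v_i$ has step $\ell$ and depth $d$, then
$$x^j_i(v)=(1-h_j(d))\,y^j_\ell+h_j(d)\,y^j_{\ell+1}.\tag{4}$$
Within a step, $h_j(d)$ is non-decreasing in $v_i$. Hence $x_i^j$ is non-decreasing in $v_i$, and $r$ is a reservation. Define
$$y_\ell=\max_jy^j_\ell,\qquad z_{\ell,d}=2^{-d}\max\{y^j_{\ell+1}:1\le j\le L,\ D_j>d\},$$
with $z_{\ell,d}=0$ for $d\ge D_L$. These numbers satisfy
$$y_\ell\le y_{\ell+1},\qquad z_{\ell,d}\le2^{-d}y_{\ell+1},\qquad z_{\ell,d+1}\le z_{\ell,d}/2.\tag{5}$$

**Shares and tiers.** Let $W_\ell=\mathrm{OPT}(g_\ell,\bar v_{-i})$. The *share* of a quantity $q$ at step $\ell$ is
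$$s_\ell(q)=g_\ell q/W_\ell.$$
It is non-decreasing in $\ell$, because $W_\ell/g_\ell=\mathrm{OPT}(1,\bar v_{-i}/g_\ell)$. Since $W_\ell\ge g_\ell\mu_i$, we have
$$s_\ell(y^j_{\ell'})\le\delta_j\quad\text{for all }\ell,\ell',j.\tag{6}$$
For $1\le m\le L$, a share has *tier* $m$ if it lies in $(\delta_{m+1},\delta_m]$. Tier 1 holds the largest shares. A share of at most $\delta_{L+1}$ has no tier.

**Offers.** There are two kinds of offers.

- The *base offer* $B_\ell=(y_\ell/L,\ t_{\ell-1,0})$ has the tier of $s_\ell(y_\ell)$.
- For $0\le d<D_L$, the *ramp offer* $R_{\ell,d}=(z_{\ell,d}/(2L),\ t_{\ell,d+1})$ has the tier of $s_\ell(z_{\ell,d})$. Its *band* is the index $c\in\{1,\dots,L\}$ with $D_{c-1}\le d<D_c$.

**Switches.** The *$m$-sketch* of a value with step $\ell$ and depth $d$ is the pair $(\ell,\min\{d,D_m+1\})$. It determines the $j$-sketch for every $j\le m$, and each step has $D_m+2$ different $m$-sketches.

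Bidder $i$ has binary *switches* $a_2,\dots,a_L$ and $b_1,\dots,b_L$. The switch $a_m$ is a function of the other bidders' $m$-sketches. Each $b_c$ is a function of their $L$-sketches. These functions may differ between bidders. They are fixed before the auction, as in Lemma 8 below.

**Mechanism 2 (MTM).**

- **Menu:** the menu of bidder $i$ contains
  1. the offer $(0,0)$ and all offers of tier 1;
  2. the base offers of each tier $m\ge2$ with $a_m=1$;
  3. the ramp offers of tiers $2,\dots,L$ whose band $c$ has $b_c=1$.
- **Allocation and payment:** each bidder gets her preferred offer from her menu.

### 4.2 Game Theoretical Properties

**Theorem 2.** *In every packing market, and for every choice of the switch functions, MTM is feasible, deterministic and truthful.*

*Proof.* The menu of bidder $i$ depends only on $v_{-i}$.

The value $t_{\ell-1,0}$ has step $\ell-1$ and depth 0. At that value, (4) gives $x_i^j=y^j_\ell$ for all $j$, so $B_\ell$ is covered. The value $t_{\ell,d+1}$ has step $\ell$ and depth $d+1$. At that value, (4) gives $x_i^j\ge2^{-d-1}y^j_{\ell+1}$ whenever $D_j>d$, so $R_{\ell,d}$ is covered.

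We have $W_\ell\ge\mathrm{OPT}(0,\bar v_{-i})>0$, so offers at sufficiently low steps have no tier and are not on the menu. Offers at sufficiently high steps are unaffordable. Each type thus has finitely many affordable offers, and Lemma 1 applies. ∎

### 4.3 Approximation Ratio on LSW

Consider a profile $v$ in which bidder $i$ has step $\ell$ and depth $d$. Define her *target quantity* and her share by
$$q_i=\max\{y_\ell,z_{\ell,d}\},\qquad\sigma_i=s_\ell(q_i)=\frac{\bar v_iq_i}{\mathrm{OPT}(\bar v)}.$$
Her tier is the tier of $\sigma_i$. We call her *steep* if $z_{\ell,d}>y_\ell$, and *flat* otherwise. The band of a steep bidder is the band of $R_{\ell,d}$.

The analysis has three parts. The target quantities carry enough welfare (Lemma 3). A bidder whose switches are set correctly buys a good part of her target (Lemma 4). Finally, the switches can be made correct for enough bidders at every profile (Lemmas 5–8).

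**Lemma 3.** *At every profile, the bidders who have a tier have total share at least $1/(3L)$.*

*Proof.* For a set $P$ of bidders, let $v_P$ be $v$ with the values outside $P$ set to zero. Let $F(\delta)=\mathbb E[\mathrm{OPT}(v_P)]$, where $P$ contains each bidder independently with probability $\delta$. Then $F(1)=\mathrm{OPT}(v)$ and $F(\delta)\le\delta\sum_iv_i\mu_i\le\delta n\,\mathrm{OPT}(v)$.

Consider rule $j$, and let $P$ be the set of bidders with positive weight. Each of their weights is within a factor $1+\eta$ of the value. Therefore $v\cdot x^*(w)\ge(1+\eta)^{-2}\,\mathrm{OPT}(v_P)$, and
$$v\cdot x^j(v)\ge F(\delta_j)-2\eta\,\mathrm{OPT}(v).$$

Let $Z$ be the set of bidders who have depth exactly $D_j$ and draw the higher of their two positive weights. Bidders join $Z$ independently, each with probability at most $2^{-D_j}=\delta_{j+1}$. Hence
$$\mathbb E\Big[\sum_{i\in Z}v_ix^*_i(w)\Big]\le\mathbb E[\mathrm{OPT}(v_Z)]\le F(\delta_{j+1}).$$
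For a bidder $i$ with step $\ell$ and depth $d$,
$$\mathbb E\big[x_i^*(w)\,\mathbf 1[i\notin Z]\big]\le y^j_\ell+\mathbf 1[d<D_j]\,2^{-d}y^j_{\ell+1}\le2q_i.$$
Together these give
$$2\sum_iv_iq_i\ge F(\delta_j)-F(\delta_{j+1})-2\eta\,\mathrm{OPT}(v).$$

Sum over $j=1,\dots,L$. The right side telescopes, and (1) gives
$$2L\sum_iv_iq_i\ge\big(1-2^{-12}-\tfrac14\big)\mathrm{OPT}(v)\ge0.74\,\mathrm{OPT}(v).$$
Now $\bar v_i\ge v_i/(1+\eta)\ge\frac{16}{17}v_i$ and $\mathrm{OPT}(\bar v)\le\mathrm{OPT}(v)$, so $\sum_i\sigma_i\ge0.34/L$. Bidders without a tier account for at most $n\delta_{L+1}\le2^{-12}/L$ of this sum. ∎

**Definition 5 (Secured Bidder).** A bidder is secured in each of the following cases:

- she has tier 1;
- she is flat, has tier $m\ge2$, and $a_m=1$;
- she is steep, has tier $m\ge2$ and band $c$, and
$$a_m=\dots=a_L=0,\qquad b_1=\dots=b_{c-1}=0,\qquad b_c=1.$$

**Lemma 4.** *A secured bidder $i$ of any class receives at least $q_i/K$ clicks, where $K=18L^2(D_1+2)^2$.*

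*Proof.* Let her value be $v$, with step $\ell$ and depth $d$, and write $q=q_i$.

If she is flat, then $B_\ell$ is on her menu. By (2) and Lemma 2 she receives at least $q/(18L^2)$.

If she is steep, then $R=R_{\ell,d}$ is on her menu and has $q/(2L)$ clicks. If $d<D_1$, then (3) and Lemma 2 give her at least $q/K$. This covers every steep bidder of tier 1, since for her $2^{-D_1}<\sigma_i\le2^{-d}$ by (5) and (6).

It remains to treat a steep bidder of tier $m\ge2$ and band $c\ge2$. By (3), the surplus of $R$ is at least
$$\frac q{2L}\cdot\frac v{36LD_c^2}>0.\tag{7}$$
We show that every affordable offer on her menu with fewer clicks than $R$ has strictly less surplus than $R$. By Lemma 2, she then receives at least $q/(2L)$. The claim is clear for $(0,0)$. Ramp offers at steps above $\ell$ are unaffordable. Three kinds of offers remain.

*Base offers.* If $\ell'>\ell$, then $y_{\ell'}\ge q$ by (5), so $B_{\ell'}$ has more clicks than $R$. If $\ell'\le\ell$, then $s_{\ell'}(y_{\ell'})\le s_\ell(y_\ell)<\sigma_i\le\delta_m$. So $B_{\ell'}$ has tier at least $m$ or no tier, and it is not on the menu.

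*Ramp offers at step $\ell$.* Those of depth less than $d$ have more clicks than $R$, by (5). Consider depth $d+k$ with $k\ge1$. The gaps $t_{\ell,e}-t_{\ell,e+1}$ strictly decrease in $e$, so (3) gives
$$v-t_{\ell,d+k+1}<(k+1)(v-t_{\ell,d+1}).$$
This offer has at most $2^{-k}$ times as many clicks as $R$. Since $(k+1)2^{-k}\le1$, its surplus is strictly smaller.

*Ramp offers $R_{\ell',d'}$ with $\ell'<\ell$.* By (5), $z_{\ell',d'}\le2^{-d'}y_\ell<2^{-d'}q$. So $s_{\ell'}(z_{\ell',d'})<\sigma_i$, and the offer does not have tier 1. If it is on the menu, its band is therefore at least $c$, which means $d'\ge D_{c-1}$. Its surplus is then at most
$$v\,2^{-D_{c-1}}\frac q{2L}=\frac q{2L}\cdot\frac v{D_c^4}.$$
This is less than (7), because $D_c^2>36L$ by (1). ∎

The last case is the source of the iterated logarithm. Deleting the ramp offers of depth below $D$ protects steep bidders up to a depth exponential in $D$.

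We now choose the switches. One switch must serve all the values of its own bidder, so we first bound the total share that can depend on it.

**Lemma 5.** *Fix $i$ and $v_{-i}$.*

*(a) For $2\le m\le L$, the sum of $s_\ell(y_\ell)$ over the steps $\ell$ with $s_\ell(y_\ell)\le\delta_m$ is at most $18L\delta_m$.*

*(b) The sum of $s_\ell(z_{\ell,d})$ over the pairs $(\ell,d)$ with $z_{\ell,d}>y_\ell$ and $s_\ell(z_{\ell,d})\le\delta_2$ is at most $38L\delta_2$.*

*Proof.* Let $A=\mathrm{OPT}(0,\bar v_{-i})$, so that $0<A\le W_\ell$. In rule 1, each other bidder $k$ has weight between $\bar v_k$ and $(1+\eta)\bar v_k$. Hence
$$W_\ell\le\mathrm{OPT}(g_\ell,w_{-i})\le g_\ell\,x_i^*(g_\ell,w_{-i})+(1+\eta)A.$$
Taking expectations gives $W_\ell\le g_\ell y_\ell+(1+\eta)A$. Consequently, $s_\ell(y_\ell)\le1/4$ implies $W_\ell\le2A$.

(a) We have $W_\ell\to\infty$ as $\ell\to\infty$, and $s_\ell(y_\ell)\to0$ as $\ell\to-\infty$. So there is a largest step $\ell^*$ with $s_{\ell^*}(y_{\ell^*})\le\delta_m$. For $\ell\le\ell^*$,
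$$s_\ell(y_\ell)\le\frac{g_\ell\,y_{\ell^*}}A\le2\delta_m\frac{g_\ell}{g_{\ell^*}}.$$
The geometric series on the right sums to $2\delta_m(8L+1)\le18L\delta_m$.

(b) Take $\ell^*$ as in (a), with $m=2$. Every pair in the sum has $s_\ell(y_\ell)\le\delta_2$, and so $\ell\le\ell^*$. By (5), a step $\ell<\ell^*$ contributes at most $2s_\ell(y_{\ell+1})\le2s_{\ell+1}(y_{\ell+1})$. By the calculation in (a), these steps contribute at most $36L\delta_2$ in total. At step $\ell^*$, the terms in the sum are at most $\delta_2$ and at least halve as $d$ increases. They add at most $2\delta_2$. ∎

Part (a) counts each step once, whereas a flat bidder may have any depth within her step. Counting all depths separately would multiply the bound by a factor that grows with $n$. We use $L$ rules to avoid this: they make large shares depend only on coarse sketches.

**Lemma 6.** *Let $2\le m\le L$. The $m$-sketches of all $n$ values determine whether bidder $i$ has tier at most $m$. If she does, they also determine $\sigma_i$ and whether she is steep. If she is moreover steep, her depth is less than $D_m$.*

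*Proof.* The quantity $q_i$ is the largest of the terms $y^j_\ell$, over all $j$, and the terms $2^{-d}y^j_{\ell+1}$, over all $j$ with $D_j>d$. The $m$-sketches determine $\bar v$, and hence the function $s_\ell$. They determine the weight distributions of all rules $j\le m$. They also determine whether $d<D_m$, and if so they determine $d$. So they determine all terms with $j\le m$.

By (6), each term with $j>m$ has share at most $\delta_{m+1}$. Thus bidder $i$ has tier at most $m$ exactly when some term with $j\le m$ has share above $\delta_{m+1}$. In that case every largest term has $j\le m$, which determines $\sigma_i$. She is steep exactly when no largest term is of the first kind, and then $d<D_j\le D_m$ for some $j\le m$. ∎

The next lemma is the rounding theorem of Beck and Fiala (1981). We include the proof because we need it for infinite matrices.

**Lemma 7.** *Let $M$ be a real matrix with countably many rows and columns, and finitely many non-zero entries in each row. Suppose that the absolute values in each column sum to at most $\beta$. For every $\pi\in(0,1)$ there is a 0/1 vector $\xi$ such that $|\sum_eM_{ue}(\xi_e-\pi)|\le\beta$ for every row $u$.*

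*Proof.* First let $M$ be finite, and start with every $\xi_e=\pi$. Call a row active if its absolute entries on the fractional coordinates sum to more than $\beta$. While fractional coordinates remain, the column bound shows that they outnumber the active rows. So we can move them, keeping every active row sum fixed, until one more coordinate reaches 0 or 1. Repeat until all are integral. A row sum does not change while its row is active, and it changes by at most $\beta$ afterwards.

In general, each row imposes a closed condition on a product of copies of $\{0,1\}$, and any finitely many conditions can be met together. Compactness completes the proof. ∎

**Lemma 8.** *There are switch functions such that, at every profile, the secured bidders have total share at least $1/(20L^2)$.*

*Proof.* Let $\pi=1/(2L)$. We fix the functions in the order $a_2,\dots,a_L,b_1,\dots,b_L$, each time for all bidders together. At any stage, let $\Psi(v)$ be the expected total share of the secured bidders at $v$, when the switches not yet fixed are independent and equal to 1 with probability $\pi$.

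To be secured, a bidder with a tier needs at most one switch on and at most $2L-2$ others off. Initially this has probability at least $\pi(1-\pi)^{2L-2}\ge1/(2eL)$. By Lemma 3, we start with $\Psi(v)\ge1/(17L^2)$ for all $v$.

Consider the stage that fixes $a_m$, and write $a_m^{(i)}$ for the switch of bidder $i$. This stage changes $\Psi(v)$ by
$$\sum_iM_i(v)\,\big(a_m^{(i)}-\pi\big),$$
with the following coefficients:

- If $i$ is flat and has tier $m$, then $M_i(v)=\sigma_i$.
- If $i$ is steep, with tier $m'\in\{2,\dots,m\}$ and band $c$, then
$$M_i(v)=-\sigma_i\,\pi(1-\pi)^{L-m+c-1}\prod_{k=m'}^{m-1}\big(1-a_k^{(i)}\big).$$
- Otherwise, $M_i(v)=0$.

The switches already fixed depend on sketches coarser than the $m$-sketches. Together with Lemma 6, this shows that $M_i(v)$ depends only on the $m$-sketches of $v$.

Form a matrix with one row for each profile of $m$-sketches. It has one column for each pair consisting of a bidder $i$ and the $m$-sketches of the others. The row of $v$ has the entry $M_i(v)$ in the matching column for each $i$, and zeros elsewhere. A 0/1 vector indexed by the columns is exactly a choice of the functions $a_m^{(i)}$.

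To bound a column, fix any $v_{-i}$ with the given sketches. The column has at most one non-zero entry for each $m$-sketch of $v_i$, and each step has $D_m+2$ sketches. By Lemma 5(a) and (1), the entries at which $i$ is flat sum to at most
$$(D_m+2)\cdot18L\delta_m\le36LD_m^{-3}\le36LD_2^{-3}.$$
The non-zero entries at which $i$ is steep correspond to distinct pairs $(\ell,d)$. By Lemma 5(b), their absolute values sum to at most $38L\delta_2\le LD_2^{-3}$.

Lemma 7 therefore applies with $\beta=37LD_2^{-3}$. It fixes the functions $a_m^{(i)}$ while changing every $\Psi(v)$ by at most $\beta$.

The stage that fixes $b_c$ is handled in the same way, using $L$-sketches. The change in $\Psi(v)$ is again linear in the switches being fixed, and by Lemma 6 the coefficients depend only on the $L$-sketches. The coefficient of bidder $i$ is zero unless she is steep with tier at least 2, and its absolute value is at most $\sigma_i$. Lemma 5(b) again bounds the columns by $\beta$.

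There are fewer than $2L$ stages. By (1), they change $\Psi(v)$ by at most $74L^2D_2^{-3}<1/(1000L^2)$ in total. At the end no randomness remains, and $\Psi(v)\ge1/(20L^2)$. ∎

**Theorem 3.** *In every packing market, MTM with the switch functions of Lemma 8 is a deterministic truthful mechanism for the bidders of Definition 2. Its ratio on LSW is at most*
$$400L^4(D_1+2)^2=O(L^4\log^2L)=O\big((\log^*n)^5\big).$$

*Proof.* Truthfulness is Theorem 2. By Lemmas 4 and 8,
$$\sum_iv_ix_i\ \ge\sum_{i\text{ secured}}\frac{\bar v_iq_i}K\ =\ \frac{\mathrm{OPT}(\bar v)}K\sum_{i\text{ secured}}\sigma_i\ \ge\ \frac{\mathrm{OPT}(v)}{20(1+\eta)L^2K}.$$
Substitute $K=18L^2(D_1+2)^2$ and $\eta\le1/16$. ∎

### 4.4 A Counter-Example outside Packing Markets

With public classes, UMs and VMs can be served almost optimally in any market. With private classes, some structure is needed. Consider two competing brands and a retailer that sells both. Exactly one of the three ads is shown, and the retailer's ad sends $\epsilon$ clicks to each brand. The market consists of
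$$O_1=(1,0,0),\qquad O_2=(0,1,0),\qquad S=(\epsilon,\epsilon,1).$$

**Theorem 4.** *For every $\epsilon\in(0,1)$, no deterministic truthful mechanism with non-negative prices has ratio below $1/\epsilon$ in the market $\{O_1,O_2,S\}$. This holds even if every bidder is a UM or a VM.*

*Proof.* Suppose such a mechanism exists, and fix bidder 3 as a UM with value 1.

Let $i\in\{1,2\}$, and let $\tau$ be the type of the other brand. By IC, the price paid by $i$ depends only on $\tau$ and her number of clicks. Let $e_i(\tau)$ be her price per click in $S$, and $f_i(\tau)$ her price in $O_i$. A price is $\infty$ if she cannot obtain that outcome. The ratio forces $O_i$ when $v_i$ is large, so $f_i(\tau)$ is finite.

As a VM, bidder $i$ obtains $O_i$ at all values above $f_i(\tau)$ and at none below. As a UM, she compares $v_i-f_i(\tau)$ with 0 and with $\epsilon(v_i-e_i(\tau))$. Her threshold for $O_i$ is therefore
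$$T_i(\tau)=f_i(\tau)+\frac\epsilon{1-\epsilon}\max\{f_i(\tau)-e_i(\tau),0\}.\tag{8}$$

If some type of a bidder receives clicks, then so does every type with a larger value, because that offer gives it positive utility. The other brand receives clicks exactly when the outcome is not $O_i$. Hence, whatever the classes of $\tau$ and $\tau'$,
$$f_i(\tau)\le f_i(\tau')\ \text{ and }\ T_i(\tau)\le T_i(\tau')\quad\text{if $\tau'$ has a larger value than $\tau$.}\tag{9}$$

When $v_1,v_2\le\epsilon$, the ratio forces the outcome $S$. So for $u\le\epsilon$ we have $f_1(u,\mathrm{UM})\ge\epsilon$, and IR at arbitrarily small $v_1$ gives $e_1(u,\mathrm{UM})=0$. By (8),
$$T_1(u,\mathrm{UM})=\frac{f_1(u,\mathrm{UM})}{1-\epsilon}.$$
The monotone function $f_1(\cdot,\mathrm{UM})$ has a continuity point in $(0,\epsilon)$. Choose $u'<u''<\epsilon$ so close to it that the interval
$$I=\big(f_1(u'',\mathrm{UM}),\ T_1(u',\mathrm{UM})\big)$$
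is non-empty.

Choose $w\in I$ at which the monotone functions $f_2(\cdot,\mathrm{UM})$ and $T_2(\cdot,\mathrm{UM})$ are both continuous. By (9),
$$f_2(w,\mathrm{VM})=f_2(w,\mathrm{UM})=:f,\qquad T_2(w,\mathrm{VM})=T_2(w,\mathrm{UM}).\tag{10}$$
Now consider two profiles.

1. Bidder 1 is $(w,\mathrm{UM})$ and bidder 2 is $(u',\mathrm{UM})$. Bidder 1 is below her threshold and can have $S$ for free, so the outcome is $S$. By IR, $e_2(w,\mathrm{UM})\le u'$.
2. Bidder 1 is $(w,\mathrm{VM})$ and bidder 2 is $(u'',\mathrm{UM})$. The outcome is $O_1$, so bidder 2 receives nothing. By IC, $e_2(w,\mathrm{VM})\ge u''$ and $f\ge u''$.

It follows that
$$\max\{f-e_2(w,\mathrm{UM}),0\}\ \ge\ f-u'\ >\ f-u''\ \ge\ \max\{f-e_2(w,\mathrm{VM}),0\}.$$
By (8), $T_2(w,\mathrm{UM})>T_2(w,\mathrm{VM})$, which contradicts (10). ∎

## 5 Related Work

The closest work is Lv et al. (2023), from which we take the problem of private classes. For position auctions they prove a ratio of 2, which remains better than our bounds in that setting. They also prove a lower bound of $5/4$ for mechanisms that extend both VCG and GSP. The VM model and its threshold prices are due to Wilkens et al. (2016), and liquid welfare to Dobzinski and Paes Leme (2014). The parameter $\lambda$ appears in Balseiro et al. (2021). Auctions beyond quasi-linear preferences are also known for unit-demand markets (Demange and Gale 1985; Aggarwal et al. 2009) and for polymatroids (Goel, Mirrokni, and Paes Leme 2014). Those results use a substitutes structure that general packing markets lack.

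For many queries and VMs alone, first-price market clearing is truthful in the bidders' constraints (Alimohammadi, Mehta, and Perlroth 2023; Liu, Shen, and Wang 2026). Our covered offers follow the same pricing idea. For mixed bidders, Deng et al. (2022) prove a constant price of anarchy for first-price auctions, which is a guarantee at equilibrium and not in dominant strategies. Bei et al. (2025), Jiang and Skoulakis (2026) and Zhuang et al. (2026) study revenue from a single item with mixed classes or private ROI targets. Ma, Meir, and Parkes (2018) prove dictatorship theorems for non-quasi-linear agents with a separate value for each outcome. Theorem 4 needs only one number and one bit per bidder.

Several of our tools have earlier sources. The link between deterministic auctions and hat guessing is due to Aggarwal et al. (2005), and was developed by Ben-Zwi, Newman, and Wolfovitz (2015). Those papers concern revenue with unlimited supply, whereas here the importance of a bidder depends on the whole profile. Lemma 7 is due to Beck and Fiala (1981). Randomized rounding to a geometric grid was used in auctions by Goldberg and Hartline (2003). The objective in Mechanism 1 is a weighted fairness objective of the kind studied by Mo and Walrand (2000).

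## 6 Conclusion

For bidders without budgets, private classes and private ROI targets cost at most a factor $O((\log^*n)^5)$ of liquid welfare in any packing market. Without convexity and downward closure, the loss of deterministic mechanisms is unbounded already for three bidders. The main open question is whether the ratio for packing markets is an absolute constant. It is also open whether a ratio of $o(\log n)$ can be achieved efficiently in general, and what is possible when only one of convexity and downward closure holds.

## References

Aggarwal, G.; Fiat, A.; Goldberg, A.; Hartline, J.; Immorlica, N.; and Sudan, M. 2005. Derandomization of auctions. *STOC*.

Aggarwal, G.; Muthukrishnan, S.; Pál, D.; and Pál, M. 2009. General auction mechanism for search advertising. *WWW*.

Alimohammadi, Y.; Mehta, A.; and Perlroth, A. 2023. Incentive compatibility in the auto-bidding world. arXiv:2301.13414.

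Balseiro, S.; Deng, Y.; Mao, J.; Mirrokni, V.; and Zuo, S. 2021. Robust auction design in the auto-bidding world. *NeurIPS*.

Beck, J.; and Fiala, T. 1981. "Integer-making" theorems. *Discrete Applied Mathematics* 3.

Bei, X.; et al. 2025. Optimal auction design for mixed bidders.

Ben-Zwi, O.; Newman, I.; and Wolfovitz, G. 2015. Hats, auctions and derandomization. *Random Structures & Algorithms*.

Demange, G.; and Gale, D. 1985. The strategy structure of two-sided matching markets. *Econometrica* 53.

Deng, Y.; Mao, J.; Mirrokni, V.; Zhang, H.; and Zuo, S. 2022. Efficiency of the first-price auction in the autobidding world. arXiv preprint.

Dobzinski, S.; and Paes Leme, R. 2014. Efficiency guarantees in auctions with budgets. *ICALP*.

Goel, G.; Mirrokni, V.; and Paes Leme, R. 2014. Clinching auctions beyond hard budget constraints. *EC*.

Goldberg, A.; and Hartline, J. 2003. Competitiveness via consensus. *SODA*.

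Hartline, J.; and Roughgarden, T. 2008. Optimal mechanism design and money burning. *STOC*.

Jiang, Z.; and Skoulakis, S. 2026. Revenue guarantee of anonymous pricing for mixed bidders: Bridging value and utility maximizers. arXiv:2606.30162.

Liu, X.; Shen, W.; and Wang, Z. 2026. Mechanism design via market clearing-prices for value maximizers under budget and RoS constraints. arXiv:2602.19085.

Lv, H.; Zhang, Z.; Zheng, Z.; Liu, J.; Yu, C.; Liu, L.; Cui, L.; and Wu, F. 2023. Utility maximizer or value maximizer: Mechanism design for mixed bidders in online advertising. *AAAI*. arXiv:2211.16251.

Ma, H.; Meir, R.; and Parkes, D. 2018. Social choice with non quasi-linear utilities. *EC*.

Mo, J.; and Walrand, J. 2000. Fair end-to-end window-based congestion control. *IEEE/ACM Transactions on Networking* 8.

Wilkens, C.; Cavallo, R.; Niazadeh, R.; and Taggart, S. 2016. Mechanism design for value maximizers. arXiv:1607.04362.

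Zhuang, Z.; Yu, Q.; Wang, Y.; Wang, K.; and Wang, Z. 2026. Auction design with ROI-constrained bidders: Truthfulness and revenue maximization. arXiv:2609.16522.
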